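# Conditioning a probabilistic transducer: a characterization and an algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic finite-state transducer defines joint probabilities $Pr(x,y)$, whereas translation uses the conditional probabilities $Pr(y|x)$. De la Higuera and Oncina left open whether a single finite-state machine can represent all of the latter. We determine exactly when it can, for arbitrary transducers, with ambiguity, insertions and deletions allowed. When the probabilities are fractions, a weighted transducer for $Pr(y|x)$ exists if and only if only finitely many primes divide the denominators of these numbers. This is decidable, and the machine can be built when it exists. The underlying result is a Hadamard quotient theorem for automata whose weights are non-commuting power series. We also show that negative weights can be unavoidable, and that the question is undecidable when one conditions on two tapes.

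*Keywords:* Probabilistic transducers, conditional distributions, Hadamard quotient, free field.

## 1 Introduction

A probabilistic transducer generates pairs of strings, but it is normally used with one of the two strings given. The quantity of interest is then $Pr(y|x)=Pr(x,y)/Pr(x)$. The numerator and the denominator are both computed by finite-state machines. If the quotient is too, it can be stored once and composed with other machines.

In their study of the most probable string, de la Higuera and Oncina [6, Appendix] build, for each input $x$, a probabilistic automaton for $Pr(\cdot|x)$. They leave open whether one machine could serve for all inputs. Eisner [8] had proposed a recipe: erase the outputs, determinize, invert the weights and compose with the original transducer. He noted that determinization can fail. Oncina and Sebban [15] train a conditional transducer directly.

The reach of Eisner's recipe is now understood. Bell and Smertnig proved that the reciprocal of the function computed by a weighted automaton is again computed by one exactly when the automaton has an unambiguous equivalent [2], and that this is decidable [3]. For our question their condition is sufficient but not necessary, because the numerator may cancel the denominator.

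Cancellation is classical when there is one input letter and no output. The Hadamard quotient theorem, conjectured by Pisot and proved by van der Poorten [16, 17], says that a quotient of linear recurrent sequences is linear recurrent if its values lie in a finitely generated ring.

The main obstacle for transducers is that outputs are not aligned with inputs. They have to be treated as weights, and these weights do not commute. To decide equivalence, Harju and Karhumäki [11] embedded such weights in a skew field, and Worrell [18] evaluated them on generic matrices. We use both ideas. However, no fixed matrix size suffices for conditioning (Section 6.1), and a commutative machine for each size does not by itself give a transducer. We need bounds that hold uniformly in the size.

In this article, we prove that the conditional probabilities are computed by a weighted transducer exactly when they lie in a finitely generated ring, and we give an algorithm that decides this. No restriction is placed on the probabilistic transducer. The machine that is built may have negative weights.

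Section 2 gives the definitions and states the results. In Section 3 we show that a bounded language suffices to test the identities we need. In Section 4 we bound the rank of the Hankel matrix of the quotient, and in Section 5 we build the transducer and give the algorithm. Section 6 shows the limits of the result, and we conclude in Section 7.

## 2 Definitions and notations

### 2.1 Transducers

The input and output alphabets are $\Sigma$ and $\Gamma$. Adding unused letters, we assume $|\Gamma|\ge2$. The empty string is $\lambda$. For a language $C$, we write $C^{\le j}$ for $\bigcup_{0\le i\le j}C^i$. Throughout, $K$ is a finitely generated subfield of $\mathbb C$, with algebraic closure $\bar K$. For algorithmic questions, $K=\mathbb Q$.

**Definition 1.** A *weighted transducer* over $K$ has finitely many states, an initial and a final weight at each state, and finitely many transitions $(q,a,w,q',p)$, with $a\in\Sigma\cup\{\lambda\}$, $w\in\Gamma^\star$, $(a,w)\ne(\lambda,\lambda)$ and $p\in K$. The weight $f(x,y)$ is the sum, over the paths reading $x$ and writing $y$, of the product of the initial, transition and final weights.

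It is a *probabilistic transducer* (PFST) if the weights are non-negative, the initial weights sum to 1, and at each state the final and outgoing weights sum to 1.

Transitions labelled $(\lambda,\lambda)$, which are allowed in [6], can be removed beforehand [14].

Let $R$ be the ring of rational power series over $K$ in the non-commuting variables $\Gamma$, that is, the series computed by weighted automata. A square matrix over $R$ is invertible over $R$ exactly when its constant term is invertible.

Write $f(x)=\sum_y f(x,y)\,y$. Then $f$ is computed by a weighted transducer if and only if
$$f(x)=\mathbf S\,\mathbf M_x\,\mathbf F,\qquad \mathbf M_{a_1\cdots a_n}=\mathbf M_{a_1}\cdots\mathbf M_{a_n},\tag{1}$$
for a row $\mathbf S$, square matrices $\mathbf M_a$ and a column $\mathbf F$ over $R$. In one direction we sum over the paths that read nothing. In the other we replace each entry by an automaton that writes it. We call such a function *finite-state*.

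A *weighted automaton* computes a function $g(x)=\mathbf S'\mathbf N_x\mathbf F'$ of the same form with entries in $K$. The marginal $Pr(x)$ of a PFST is such a function: trim, erase the outputs and remove the empty transitions. The weights remain non-negative, so the support of the marginal is regular.

### 2.2 Linear recurrences

Let $L$ be an algebraically closed field of characteristic zero. An *exponential polynomial* is a function $\sum_\theta p_\theta(n)\theta^n$ of a tuple $n$ of $\ell$ positive integers. Here the sum is finite, $\theta\in(L^\times)^\ell$, $\theta^n=\prod_i\theta_i^{n_i}$, and the $p_\theta$ are polynomials. This expression is determined by the values at large $n$. The $\theta$ with $p_\theta\neq0$ are the *roots*, and the *degree* is the largest degree of a $p_\theta$.

If $\Lambda$ is a finitely generated torsion-free group, the exponential polynomials with roots in $\Lambda$ form a ring of Laurent polynomials over $L[n]$. In particular, this ring has no zero divisors. A sequence is *linear recurrent* if it agrees with an exponential polynomial for large $n$.

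**Fact 1** (van der Poorten [16, 17]). Let $\alpha$ and $\beta$ be linear recurrent sequences in characteristic zero, with $\beta$ nowhere zero. If all the $\alpha(n)/\beta(n)$ lie in a finitely generated ring, they form a linear recurrent sequence.

### 2.3 Matrices of series

For $k\ge1$, replace each letter of $\Gamma$ by a $k\times k$ matrix of new commuting variables, and call the family of these variables $t$. A series $s\in R$ becomes a matrix $s^{(k)}$ of rational functions of $t$, regular at $t=0$. We call $s^{(k)}$ its *evaluation*. Matrices are evaluated entry by entry. 'For sufficiently divisible $k$' means 'for all multiples of some $k_0$'.

**Fact 2** (Amitsur; see [4, Chapter 7]). The evaluations lie in a skew field $D_k\subseteq K(t)^{k\times k}$. It has finite dimension over its centre, which consists of scalar matrices.

By Gaussian elimination, a matrix of rank $r$ over $D_k$ has rank $kr$ over $K(t)$.

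**Fact 3** (Amitsur, Cohn [1, 5]). The ring $R$ embeds in a skew field $D$, the *free field*, in which $K$ is central and the following hold for finite matrices.

- (a) A matrix over $R$ of rank $r$ over $D$ is a product of two matrices over $R$ with inner dimension $r$.
- (b) Evaluation extends to a homomorphism $R_k\to D_k$, for a ring $R\subseteq R_k\subseteq D$, and it never increases the rank of a matrix.
- (c) For sufficiently divisible $k$, a given matrix over $D$ has its entries in $R_k$, and its evaluation has the same rank.

Here $D$ is the universal field of fractions of the semifir $R$ [5, Sections 2.9 and 7.5], which gives (a) and (b). Part (c) comes from the theorem that a linear matrix invertible over the free field has an invertible evaluation of some size (see also [10]). That theorem passes to matrices over $R$ by Schur complements, and to multiples of the size by direct sums.

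### 2.4 The problem

We set $Pr(y|x)=0$ when $Pr(x)=0$.

**Name:** Conditioning (COND)
**Instance:** A PFST $\mathcal T$ with rational probabilities
**Question:** Is there a weighted transducer that gives every pair $(x,y)$ the weight $Pr_{\mathcal T}(y|x)$?

**Theorem 1.** Let $f$ be computed by a weighted transducer over $K$. Let $g$ be computed by a weighted automaton over $K$ and have regular support. Put $h(x,y)=f(x,y)/g(x)$ if $g(x)\ne0$, and $h(x,y)=0$ otherwise. The following are equivalent.

1. $h$ is computed by a weighted transducer over $K$.
2. The numbers $h(x,y)$ lie in a finitely generated subring of $\mathbb C$.
3. For all $u,v,w\in\Sigma^\star$, the function $a^n\mapsto h(uv^nw)$ on one input letter is finite-state.

**Theorem 2.** COND is decidable, and a weighted transducer can be computed for each positive instance.

A transducer with arbitrary complex weights satisfies condition 2, so enlarging the field never helps.

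For $K=\mathbb Q$, condition 2 says that only finitely many primes divide the denominators. Indeed, a ring that contains a reduced fraction contains the inverse of its denominator. A finitely generated subring of $\mathbb C$ inverts only finitely many primes, because it maps to a number field, where its generators have a common denominator.

**Example 1.** Take states $q_1,q_2$ with initial probabilities $3/5$ and $2/5$. State $q_1$ has a loop $(a,0)$ of probability $1/2$, state $q_2$ has a loop $(a,1)$ of probability $1/4$, and otherwise both halt. Then $Pr(0^n|a^n)=2^n/(2^n+1)$ for $n\ge1$. The Fermat numbers are pairwise coprime, so this instance is negative.

We make two normalizations for Sections 3–5. First, multiply $f$ by the indicator of the support of $g$, and add to $g$ the indicator of the complement. This leaves $h$ unchanged and makes **$g$ nowhere zero**. Second, by taking a direct sum, we make **$\mathbf N_x$ a diagonal block of $\mathbf M_x$**. Let $d$ be the size of $\mathbf M_x$.

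The *rank* $\operatorname{rk}(x)$ of a string is the rank of $\mathbf M_x$ over $D$. It is at most the rank of any factor of $x$. The Frobenius inequality gives:
$$\text{if all }x_i\text{ and all }x_ix_{i+1}\text{ have rank }r,\text{ then so does }x_1\cdots x_m.\tag{2}$$

## 3 Reducing the problem to a bounded language

### 3.1 Patterns

**Definition 2.** A non-empty string $v$ is *neat* if, for sufficiently divisible $k$:

- $\mathbf M_v^{(k)}$ and its square have the same rank;
- its non-zero eigenvalues generate a torsion-free group;
- those ratios of its non-zero eigenvalues that belong to $\bar K$ lie in a finite set independent of $k$.

**Lemma 1.** For every non-empty $v$ and every $k$, the Jordan blocks of $\mathbf M_v^{(k)}$ have size at most $d$. Moreover, some power of $v$ is neat.

*Proof.* Let $q$ be the square-free part of the minimal polynomial of $\mathbf M_v^{(k)}$ over the centre of $D_k$. Then $q(\mathbf M_v^{(k)})$ is a nilpotent $d\times d$ matrix over a skew field, so its $d$th power is zero. As $q$ has simple roots, the first claim follows.

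Replace $v$ by $v^d$, so that $v$ and $v^2$ have the same rank $r$. Choose $k_0$ so that both ranks are preserved at every multiple $k$ of $k_0$. The characteristic polynomial of $\mathbf M_v^{(k)}$ is then $T^{(d-r)k}\psi_k(T)$, with $\psi_k(0)\neq0$.

Substitute for each generic matrix of size $k$ the direct sum of $k/k_0$ copies of the one of size $k_0$. This defines a $\bar K$-algebra homomorphism on the rational functions regular at 0, and it sends $\psi_k$ to $\psi_{k_0}^{k/k_0}$. The roots of $\psi_k$ are integral over that ring. So the homomorphism extends to them, and sends them to roots of $\psi_{k_0}$, which are non-zero.

We obtain a homomorphism between the groups generated by the non-zero eigenvalues at sizes $k$ and $k_0$. It sends eigenvalues to eigenvalues and fixes every element that lies in $\bar K$. Hence every root of unity in the group at size $k$ is in the group at size $k_0$. Let $e$ be the number of roots of unity in the latter. Then $v^e$ has the first two properties. The same homomorphism shows that each ratio in $\bar K$ at size $k$ already occurs at size $k_0$, which gives the third. ■

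A *pattern* is a family of strings
$$P(n)=u_0v_1^{n_1}u_1\cdots v_\ell^{n_\ell}u_\ell\qquad(n_1,\dots,n_\ell\ge1),$$
where $\ell\ge0$ and the $v_i$ are neat. We also write $P$ for the set of these strings. We call a language *bounded* if it is a finite union of patterns. Bounded languages are closed under union and concatenation.

Let $\mathcal O_P$ be the ring of $D$-valued functions of $n$ generated by the constants and the entries of the $\mathbf M_{v_i}^{n_i}$.

**Lemma 2.** Given finitely many matrices over $\mathcal O_P$, there is an $n$ at which each has its maximal rank. In particular, $\mathcal O_P$ has no zero divisors.

*Proof.* Let $H_j$ reach its maximal rank $r_j$ at some point. Choose $k$ so that all the constants used lie in $R_k$, the conditions of Definition 2 hold for the $v_i$, and evaluation preserves the ranks at these points.

Each $H_j(n)^{(k)}$ then has a minor of order $kr_j$ that is a non-zero exponential polynomial in $n$. All their roots lie in the product of the eigenvalue groups of the $v_i$, which is torsion-free. So the product of these minors is non-zero at some $n$. By Fact 3(b), each $H_j(n)$ has rank $r_j$ there. ■

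### 3.2 Tests

**Definition 3.** A *test* is a function
$$\tau(x)=\sum_j p_j(\mathbf N_x)\;\mathbf a\,\mathbf M_x\,\mathbf c_j,$$
where the sum is finite, $\mathbf a\in D^{1\times d}$, $\mathbf c_j\in D^{d\times1}$, and the $p_j$ are polynomials over $K$ in the matrix entries. The *closure* $\overline U$ of a language $U$ is the set of strings at which every test vanishing on $U$ vanishes.

The degrees of the $p_j$ are unrestricted. Closure is monotone and idempotent.

**Property 1.** $\overline U\;\overline V\subseteq\overline{UV}$.

**Property 2.** Given finitely many matrices over $\mathcal O_P$, the pattern $P$ lies in the closure of the set of those $P(n)$ at which they all have maximal rank.

The first holds because $x\mapsto\tau(uxw)$ is a test whenever $\tau$ is. For the second, add the $1\times1$ matrix $\tau(P(n))$ to the list in Lemma 2.

**Property 3.** If $\operatorname{rk}(cuc)=\operatorname{rk}(c)$, then $c\in\overline{c(uc)^+}$.

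*Proof.* The matrix $\mathbf M_{uc}$ acts invertibly on the row space of $\mathbf M_c$. The rank equality holds in each diagonal block, so $\mathbf N_{uc}$ also acts invertibly on the row space of $\mathbf N_c$. The latter action has central entries. Taking tensor products and direct sums, we can therefore write any test as
$$\tau(c(uc)^n)=\mathbf a'A^n\mathbf c'\qquad(n\ge0),$$
with $A$ invertible over $D$. The left span of the $\mathbf a'A^n$ is mapped into itself by $A$, hence onto itself. So $\mathbf a'$ is a left combination of the $\mathbf a'A^n$ with $n\ge1$, and vanishing for $n\geq1$ implies vanishing for $n=0$. ■

### 3.3 Strings of constant rank

The organization by rank and by strongly connected components follows the computation of Zariski closures of matrix semigroups in [12]. The first step of the next proof uses an idea from [7]. Since $\mathbf M$ has non-commuting entries, we apply algebraic geometry only to $\mathbf N$, and use linear algebra for $\mathbf M$.

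**Lemma 3.** Let $b$ be a string and $A$ a bounded language. There is a bounded $B\subseteq b(Ab)^\star$ whose closure contains every string of $b(Ab)^\star$ of rank $\operatorname{rk}(b)$.

*Proof.* Let $U=\{w\in(Ab)^\star:\operatorname{rk}(bw)=\operatorname{rk}(b)\}$. For $w\in(Ab)^\star$, the matrix $\mathbf M_w$ maps the row space of $\mathbf M_b$ into itself, and it does so bijectively exactly when $w\in U$. Thus $U$ is the monoid generated by $E=U\cap Ab$.

For $w\in U$, let $\rho(w)$ be the automorphism induced by $\mathbf N_w$ on the row space of $\mathbf N_b$. The Zariski closure $G$ of $\rho(U)$ in the general linear group is an algebraic group. Let $G_1,\dots,G_s$ be its components, with $G_1$ containing the identity.

*Step 1: a pattern that is dense in $G_1$.* If the eigenvalues of an invertible matrix generate a torsion-free group, the Zariski closure of its positive powers is a connected group, by Section 2.2.

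Consider the patterns $\Pi=v_1^+\cdots v_\ell^+$ with neat $v_i\in U$. For each of them, the Zariski closure $Z$ of $\rho(\Pi)$ is irreducible and contains the identity. Choose $\Pi$ with $\dim Z$ maximal. Appending $v^+$ cannot enlarge $Z$, so $Z$ contains the powers of $\rho(v)$ for every neat $v\in U$.

Only finitely many roots of unity have degree at most $d!$ over $K$. So there is an $e\geq1$ such that the eigenvalues of $\rho(w)^e$ generate a torsion-free group for every $w\in U$. Let $w^j$ be a neat power of a non-empty $w\in U$. The closed group generated by $\rho(w)^{ej}$ lies in $Z$. It has finite index in the connected closed group generated by $\rho(w)^e$, so the two are equal.

Hence $\rho(w)^e\in Z$ for all $w\in U$, and by density $\gamma^e\in Z$ for all $\gamma\in G$. The map $\gamma\mapsto\gamma^e$ has dense image in $G_1$, because its differential at the identity is multiplication by $e$. Therefore $Z=G_1$. For each $w\in U$, the set $\rho(\Pi w)$ is then dense in a component, and every component arises in this way.

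*Step 2: a chain of bounded length.* Put $B=b\,\Pi\,(Ab)^{\le ds}$. Let $\tau$ be a test, with row vector $\mathbf a$, that vanishes on $B$.

Let $\mathcal D=D\otimes_KK[G]=\prod_i\mathcal D_i$, where $\mathcal D_i=D\otimes_KK[G_i]$. For a column $\varphi\in\mathcal D^d$ and $w\in U$, put
$$\langle\varphi\rangle(w)=\mathbf a\,\mathbf M_{bw}\,\varphi(\rho(w)).$$
Since $\mathbf N_{bw}$ is a linear function of $\rho(w)$, we have $\tau(bw)=\langle\varphi_0\rangle(w)$ for some $\varphi_0$.

Let $I_j$ be the set of $\varphi$ such that $\langle\varphi\rangle$ vanishes on $\Pi E^{\le j}$. These form a decreasing chain of right $\mathcal D$-modules, and $I_j=\bigoplus_i I_{j,i}$ with $I_{j,i}\subseteq\mathcal D_i^d$.

Expanding in a $K$-basis of $D$ shows that a non-zero $q\in\mathcal D_i$ is non-zero at all $K$-points of a dense open subset of $G_i$. So $\mathcal D_i$ has no zero divisors. It is Noetherian by the Hilbert basis theorem, and therefore has an Ore skew field of fractions.

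Suppose that $\varphi\in\mathcal D_i^d$ and $\varphi q\in I_{j,i}$, with $0\ne q\in\mathcal D_i$. Consider a pattern $\Pi w$, with $w\in E^{\le j}$, that $\rho$ maps into $G_i$. On it $\langle\varphi\rangle\cdot(q\circ\rho)=0$, and $q\circ\rho$ is not identically zero, by density. After multiplication by a power of $\det\rho$, both factors lie in $\mathcal O_{\Pi w}$. By Lemma 2, $\langle\varphi\rangle$ vanishes on $\Pi w$. Hence $\varphi\in I_{j,i}$.

It follows that $I_{j,i}$ is the intersection of $\mathcal D_i^d$ with its span over the field of fractions. So it decreases strictly at most $d$ times, and $I_j=I_{j+1}$ for some $j\le ds$. Note that $\varphi_0\in I_j$.

*Step 3: all of $U$.* For $z\in E$, put $\varphi^z(\gamma)=\mathbf M_z\varphi(\gamma\rho(z))$, so that $\langle\varphi^z\rangle(w)=\langle\varphi\rangle(wz)$. This operation sends $I_{j+1}$ into $I_j$, and so preserves $I_j$. Hence $\tau$ vanishes on $b\Pi U$.

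Each $v_i$ in $\Pi$ ends with $b$, and $\operatorname{rk}(bv_i)=\operatorname{rk}(b)$. Property 3 gives $b\in\overline{bv_i^+}$, and repeated use of Property 1 gives $b\in\overline{b\Pi}$. So $bU\subseteq\overline{b\Pi U}$, and $\tau$ vanishes on $bU$. ■

**Lemma 4.** Let $C$ be a bounded language whose strings have rank at most $r$. There is a bounded $B\subseteq C^\star$ whose closure contains every string of rank $r$ in $C^+$.

*Proof.* Write $C=P_1\cup\dots\cup P_m$. Draw an edge $\sigma\to\sigma'$ when $P_\sigma P_{\sigma'}$ contains a string of rank $r$. A string of rank $r$ in $C^+$ follows a walk in this graph. The walk splits into at most $m$ pieces, each inside one strongly connected component.

By Property 1, it is enough to find for each component a bounded subset of $C^\star$ whose closure contains $P_{\sigma_1}\cdots P_{\sigma_\ell}$ for every walk $\sigma_1\cdots\sigma_\ell$ in that component. If the component has no edge, take $C$.

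Otherwise, take a closed walk of length $s\ge2$ through all its vertices. By Lemma 2, we can choose strings $z_1,\dots,z_s$ from the patterns along it so that all cyclically consecutive products have rank $r$. Let $b=z_1\cdots z_s$. For each vertex $\sigma$, choose a position $i$ where it occurs, and let
$$u_\sigma=z_{i+1}\cdots z_s\;b\;z_1\cdots z_{i-1}.$$
By (2), both $b$ and $z_iu_\sigma z_i$ have rank $r$.

Now take a walk $\sigma_1\cdots\sigma_\ell$ in the component. By Property 2, $P_{\sigma_1}\cdots P_{\sigma_\ell}$ lies in the closure of the products $c_1\cdots c_\ell$, with $c_i\in P_{\sigma_i}$, for which all $c_ic_{i+1}$ and all $c_iu_{\sigma_i}c_i$ have rank $r$. By Properties 1 and 3, such a product lies in the closure of
$$c_1(u_{\sigma_1}c_1)^+\cdots c_\ell(u_{\sigma_\ell}c_\ell)^+.$$
These strings have rank $r$ by (2). They belong to $Ab(Ab)^\star A$, where $A=C^{\le2s}$, and their middle factors in $b(Ab)^\star$ also have rank $r$. So $AB_0A$ is the set we want, where $B_0$ is given by Lemma 3. ■

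### 3.4 All strings

**Theorem 3.** There is a bounded language $B$ such that every test vanishing on $B$ vanishes on $\Sigma^\star$.

*Proof.* We show by induction on $r$ that, if $C$ is bounded and its strings have rank at most $r$, then $C^\star$ lies in the closure of a bounded language. The theorem is the case $C=\Sigma$. For $r=-1$, $C$ is empty and the claim is clear.

Take $B_1$ from Lemma 4 and add $\lambda$ to it. Write $B_1C\subseteq C^+$ as a finite union of patterns, and let $C'$ be the union of those that contain no string of rank $r$. By Property 2, each of the others lies in the closure of its strings of rank $r$, and hence in $\overline{B_1}$. Thus $B_1C\subseteq\overline{B_1\cup C'}$.

By Property 1, the set $\overline{C'^\star B_1}$ is then stable under right multiplication by $C$. It contains $\lambda$, so it contains $C^\star$. By induction $C'^\star\subseteq\overline{B_2}$ with $B_2$ bounded, and therefore $C^\star\subseteq\overline{B_2B_1}$. ■

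Exchanging left and right throughout gives the same theorem for the *mirror tests* $\sum_jp_j(\mathbf N_x)\,\mathbf a_j\mathbf M_x\mathbf c$.

## 4 Is the rank of the quotient finite?

The *Hankel matrix* of $h$ is $H=(h(uw))_{u,w\in\Sigma^\star}$. Its entries lie in $R$. The rank of an infinite matrix is the supremum of the ranks over $D$ of its finite submatrices. In this section we assume:

**(P)** For all $u,v,w$ and all $k$, each entry of $h(uv^nw)^{(k)}$ is a linear recurrent sequence in $n$.

### 4.1 Dividing in one variable

Let $\Lambda\subset L^\times$ be a group with a fixed isomorphism to $\mathbb Z^s$. Let $\Lambda[m]$ be the subset corresponding to $[-m,m]^s$.

**Lemma 5.** Let $\beta\ne0$ be an exponential polynomial in one variable, with roots in $\Lambda[m]$. Let $\alpha=\sum_{\theta\in\Theta}\theta^n\alpha_\theta$, where the $\theta$ lie in distinct cosets of $\Lambda$ and each $\alpha_\theta$ has roots in $\Lambda[m]$ and degree less than $d$.

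If $\alpha=\beta\eta$ for an exponential polynomial $\eta$, then $\eta=\sum_{\theta\in\Theta}\theta^n\eta_\theta$ with $\alpha_\theta=\beta\eta_\theta$. Each $\eta_\theta$ has roots in $\Lambda[2m]$ and degree less than $d$.

*Proof.* Group the roots of $\eta$ by cosets of $\Lambda$. Multiplication by $\beta$ preserves each coset and is injective on the corresponding part. This gives the decomposition. The bounds hold because, in a product of Laurent polynomials, the highest degrees in each variable add, and so do the lowest. ■

### 4.2 Dividing on a pattern

A separate recurrence in each of $\ell$ exponents would only bound the rank at size $k$ by a power of $k$. We need a bound linear in $k$. We obtain it by separating the part of each loop that interacts with $g$ from the rest.

**Lemma 6.** Assume (P). For any patterns $P$ and $Q$, the matrix $(h(uw))_{u\in P,\,w\in Q}$ has finite rank.

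*Proof.* Write $x(n)=P(n')Q(n'')$, with $n=(n',n'')$, and let $v_1,\dots,v_\ell$ be the loops of this pattern. Let $\Lambda_i\subset\bar K^\times$ be the group generated by the non-zero eigenvalues of $\mathbf N_{v_i}$. It is torsion-free because $v_i$ is neat.

By neatness, we can fix $m$ so that $\Lambda_i[m]$ contains these eigenvalues and, for sufficiently divisible $k$, all the ratios of non-zero eigenvalues of $\mathbf M_{v_i}^{(k)}$ that lie in $\Lambda_i$.

Let $\mathcal E_i$ be the space of exponential polynomials over $\bar K$ with roots in $\Lambda_i[2m]$ and degree less than $d$. Let $\mathcal E=\bigotimes_i\mathcal E_i$, and let $\nu=\dim\mathcal E$. Choose a basis $e_1,\dots,e_\nu$ and tuples $\zeta_1,\dots,\zeta_\nu$ such that
$$\varphi=\sum_j\varphi(\zeta_j)\,e_j\qquad\text{for all }\varphi\in\mathcal E.\tag{3}$$
None of this depends on $k$, and (3) remains true after extending the scalars.

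Fix a sufficiently divisible $k$, and work over the algebraic closure of $K(t)$. From each coset of $\Lambda_i$ that contains a non-zero eigenvalue of $\mathbf M_{v_i}^{(k)}$, choose one such eigenvalue. Call the set of choices $\Theta_i$, and let $\Theta=\prod_i\Theta_i$.

Define commuting matrices $T_i$ and $U_i$ as follows. On a generalized eigenspace whose eigenvalue lies in $\theta\Lambda_i$, with $\theta\in\Theta_i$, let $T_i=\theta$ and $U_i=\theta^{-1}\mathbf M_{v_i}^{(k)}$. On the kernel, let both be zero. Then $\mathbf M_{v_i}^{(k)}=T_iU_i$.

In the product (1) for $f(x(n))^{(k)}$, replace the $n_i$th power of $\mathbf M_{v_i}^{(k)}$ by $T_i^{n_i}U_i^{z_i}$, where $z$ is a new tuple of exponents. The result is a $k\times k$ matrix
$$\Phi(n,z)=\sum_{\theta\in\Theta}\theta^nf_\theta(z),\qquad\text{with}\quad\Phi(n,n)=f(x(n))^{(k)}.$$
In the variable $z_i$, the entries of $f_\theta$ have roots in $\Lambda_i[m]$. By Lemma 1, they have degree less than $d$.

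Fix all the exponents except $n_i$. By (P), each entry of $h(x(n))^{(k)}$ agrees for large $n_i$ with an exponential polynomial $\eta$. Then $g\eta$ equals the corresponding entry of $f^{(k)}$ for large $n_i$, and hence for all $n_i\ge1$. As $g$ is nowhere zero, the entry of $h^{(k)}$ equals $\eta$ for all $n_i\ge1$. By Lemma 5, it lies in the span of the spaces $\theta^{n_i}\mathcal E_i$, for $\theta\in\Theta_i$.

This span is finite-dimensional and does not depend on the other exponents. Interpolating in one variable at a time therefore gives
$$h(x(n))^{(k)}=\sum_{\theta\in\Theta}\theta^nh_\theta(n),$$
with the entries of each $h_\theta$ in the span of $\mathcal E$. Multiplying by $g$ and comparing cosets of $\prod_i\Lambda_i$ gives $f_\theta(z)=g(x(z))\,h_\theta(z)$.

So, for fixed $n$, the entries of $\Phi(n,z)/g(x(z))$ lie in the span of $\mathcal E$ as functions of $z$. Applying (3) and setting $z=n$, we get
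$$h(x(n))^{(k)}=\sum_{j=1}^\nu\frac{e_j(n)}{g(x(\zeta_j))}\,\Phi(n,\zeta_j).\tag{4}$$

View each term of (4) as a block matrix, with rows indexed by $n'$ and columns by $n''$. The matrix $\Phi(n,\zeta_j)$ has rank at most $dk$, because the product defining it can be cut between $P$ and $Q$. The function $e_j$ is a sum of at most $\nu$ products of a function of $n'$ and a function of $n''$. So (4) has rank at most $\nu^2dk$. By Fact 3(c), every finite submatrix of $(h(uw))_{u\in P,w\in Q}$ has rank at most $\nu^2d$ over $D$. ■

### 4.3 The whole Hankel matrix

**Lemma 7.** If (P) holds, then $H$ has finite rank.

*Proof.* Take $B$ from Theorem 3, and $B'$ from its mirror version. Suppose that a relation $\sum_jh(uw_j)c_j=0$, with $c_j\in D$, holds for all $u\in B$. Multiplying its left side by $\prod_ig(uw_i)$ gives
$$\sum_j\Big(\prod_{i\ne j}g(uw_i)\Big)\,\mathbf S\,\mathbf M_u\,(\mathbf M_{w_j}\mathbf Fc_j),$$
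which is a test in $u$. So it vanishes everywhere. Since $g$ is nowhere zero, the relation holds for all $u$.

Hence keeping only the rows in $B$ does not change the rank of $H$. By the mirror argument, we may then keep only the columns in $B'$. What remains is covered by finitely many blocks, each of finite rank by Lemma 6. ■

## 5 Building the transducer

### 5.1 From finite rank to a machine

Finite rank gives an automaton with weights in $D$, but these weights need not be power series. The next lemma brings them back into $R$. It is a Fatou property of the kind proved by Fliess [9] for principal ideal domains, and its proof adapts the chain conditions of Cohn [5].

**Lemma 8.** A function $h:\Sigma^\star\to R$ whose Hankel matrix has finite rank is finite-state.

*Proof.* Let $r$ be the rank, and assume $r\ge1$. Let $V$ be the left $D$-space spanned by the rows $h_u:w\mapsto h(uw)$. Choose strings $u_1,\dots,u_r$ and a set $W_0=\{w_1,\dots,w_r\}$ such that $H_0=(h(u_iw_j))$ is invertible over $D$. Restriction to $W_0$ is injective on $V$.

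For finite $W\supseteq W_0$, let $V_W=\{\varphi\in V:\varphi(W)\subseteq R\}$. Call a *lattice* any left $R$-submodule of $V_{W_0}$ that has $r$ generators and contains $h_{u_1},\dots,h_{u_r}$.

Chains of lattices have bounded length. Indeed, take a chain with $s$ strict inclusions. Express the $h_{u_i}$ in the generators of the smallest lattice, express the generators of each lattice in those of the next, and evaluate the last ones on $W_0$. This gives $H_0=A_0A_1\cdots A_{s+1}$, with square matrices over $R$, where $A_1,\dots,A_s$ are not invertible over $R$. Their constant terms are therefore singular.

Fix $k$ with $\det H_0^{(k)}\ne0$. Every $\det A_j^{(k)}$ is regular at $t=0$, and at least $s$ of them vanish there. So $s$ is at most the order of vanishing of $\det H_0^{(k)}$ at 0.

Next, every finite subset of $V_W$ lies in a lattice contained in $V_W$. To see this, add the $h_{u_i}$ to the subset and form the matrix of values on $W$. It has rank $r$, so by Fact 3(a) it equals $X_1X_2$ over $R$, where $X_2$ has $r$ rows. These rows span the same $D$-space as the rows of the product. They are therefore restrictions of elements of $V_W$, and those elements generate the lattice we want.

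It follows that a maximal lattice inside $V_W$ is $V_W$ itself. So each $V_W$ is a lattice, and we can choose $W$ with $V_W$ minimal. Enlarging $W$ then changes nothing, so $V_W$ is the set of all $R$-valued functions in $V$.

This set contains $h$ and is stable under the shifts $\varphi\mapsto\varphi(a\,\cdot)$. Let $\varphi_1,\dots,\varphi_r$ generate it, and write, with coefficients in $R$,
$$h=\sum_i\mathbf S''[i]\,\varphi_i,\qquad\varphi_i(a\,\cdot)=\sum_j\mathbf M''_a[i,j]\,\varphi_j,\qquad\mathbf F''[j]=\varphi_j(\lambda).$$
Then $h(x)=\mathbf S''\mathbf M''_x\mathbf F''$ for every $x$. ■

### 5.2 The characterization

*Proof of Theorem 1.* Condition 1 implies condition 2, because a transducer has finitely many weights. It implies condition 3 by (1). Condition 3 implies (P) by evaluation, and (P) implies condition 1 by Lemmas 7 and 8. It remains to show that condition 2 implies (P).

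Fix $k$. Let $\Delta\in K[t]$, with $\Delta(0)=1$, be a common denominator of the entries of $\mathbf S^{(k)}$, the $\mathbf M_a^{(k)}$ and $\mathbf F^{(k)}$. Then $\Delta^{|x|+2}h(x)^{(k)}$ is a matrix of polynomials.

Let $A$ be a finitely generated ring containing all the $h(x,y)$ and the coefficients of $\Delta$. The Taylor coefficients of $h(x)^{(k)}$ are integer combinations of the $h(x,y)$, so these polynomials have coefficients in $A$. The entries of all the $h(x)^{(k)}$ therefore lie in the finitely generated ring $A[t,1/\Delta]$.

Along $x=uv^nw$, each entry is a linear recurrent sequence divided by $g(uv^nw)$. Fact 1 now gives (P). ■

### 5.3 The algorithm

```
Data: a PFST T with rational probabilities
Result: a weighted transducer computing Pr_T(y|x),
        false if there is none
begin
    compute f and g, normalized as in Section 2.4;
    for i = 1, 2, ... do
        U = the i-th weighted transducer over Q;
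        if g(x)·U(x) = f(x) for all x then
            return U;
        (u, v, w, k) = the i-th triple of strings with a size k;
        if an entry of h(u v^n w)^(k) is not linear recurrent then
            return false;
```

**Algorithm 1.** Solving COND.

*Proof of Theorem 2.* We have shown that $h$ is finite-state exactly when (P) holds. So Algorithm 1 halts with the correct answer, provided that its two checks are effective.

The first check is that of [11]. By tensor products and direct sums, $g\cdot U-f$ has a representation (1), of some size $d'$. Over $D$, the span of its vectors $\mathbf S\mathbf M_x$ is reached by the strings of length less than $d'$. So it suffices to check that finitely many rational series are zero, which is decidable.

For the second, let $\alpha(n)$ be an entry of $f(uv^nw)^{(k)}$, and let $\beta(n)=g(uv^nw)$. For $n\ge d$, both are computable exponential polynomials over a finite extension of $\mathbb Q(t)$.

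The multiplicative relations among given algebraic numbers are computable [13]. We can therefore split $n$ into residue classes on each of which the roots of $\beta$ generate a torsion-free group $\Lambda$ with a known basis. A sequence is linear recurrent exactly when it is so on each class.

For a ratio of two roots of $\alpha$, its minimal polynomial over $\mathbb Q(t)$ shows whether it is an algebraic number. If it is, we can decide whether it belongs to $\Lambda$. This gives the decomposition $\alpha=\sum_\theta\theta^n\alpha_\theta$ of Lemma 5. By that lemma, $\alpha/\beta$ is linear recurrent on the class exactly when $\beta$ divides every $\alpha_\theta$ as a Laurent polynomial. This is decidable. ■

## 6 Examples and limits

### 6.1 No fixed matrix size suffices

Fix $k$, and modify Example 1 so that the loops write nothing. On halting, $q_1$ writes a uniformly chosen even permutation of $2k$ distinct letters, and $q_2$ writes a uniformly chosen odd one.

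By the Amitsur–Levitzki identity [4], these two output distributions have the same evaluation at size $k$. So $h(a^n)^{(k)}$ does not depend on $n$. Yet $h$ is not finite-state, because its denominators involve infinitely many primes.

### 6.2 Negative weights can be necessary

**Proposition 1.** There is a positive instance of COND whose conditional probabilities are computed by no transducer with non-negative real weights.

*Proof.* Let $\chi$ be the multiplicative function on $\{a,b\}^\star$ with $\chi(a)=2$ and $\chi(b)=1/2$. Let $q=1-\chi+\chi^2$. Use the outputs 0 and 1, and put
$$h(x,0)=\tfrac12\,4^{-|x|}q(x),\qquad h(x,1)=1-h(x,0).$$
This function is finite-state. We have
$$2h(x,1)=\big(1-4^{-|x|}\big)+\big(1-4^{-|x|}\chi(x)^2\big)+4^{-|x|}\chi(x).$$
If $\pi$ is multiplicative with values in $[0,1]$, then $1-\pi(a_1\cdots a_n)=\sum_i\pi(a_1\cdots a_{i-1})(1-\pi(a_i))$, which is computed with non-negative weights. Hence so is $h(x,1)$.

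Also $(1+\chi)q=1+\chi^3$. So $4^{-|x|}(1+\chi(x))\,h(x,y)$ is computed with non-negative rational weights, and its total sum is finite. Normalizing the weights as in [6, Appendix] gives a PFST whose conditional probabilities are $h$.

If $h$ were computed with non-negative weights, then $q$ would be too. Consider the non-negative combinations of the functions computed from the states of such an automaton. Those that lie in the span of $1,\chi,\chi^2$ form a pointed polyhedral cone containing $q$.

This cone is stable under the shifts by $a$ and $b$, which act as $\operatorname{diag}(1,2,4)$ and its inverse. So the shift by $a$ permutes the finitely many extreme rays, and some power of it fixes each of them. Each ray is thus spanned by $1$, $\chi$ or $\chi^2$. But $q$ is not a non-negative combination of these. ■

### 6.3 Conditioning on two tapes is undecidable

**Proposition 2.** Given a probabilistic automaton with three tapes, it is undecidable whether $Pr(z|x,y)$ is computed by a weighted automaton with three tapes.

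*Proof.* Let $\phi,\psi:\Sigma^\star\to\Gamma^\star$ be an instance of the Post correspondence problem. We modify Example 1. For each $a\in\Sigma$, give $q_1$ a loop $(a,\phi(a),\lambda)$ of probability $1/(2|\Sigma|)$, and give $q_2$ a loop $(a,\psi(a),\lambda)$ of probability $1/(4|\Sigma|)$. On halting, $q_1$ writes 0 on the third tape and $q_2$ writes 1.

Suppose there is no solution. For $x\neq\lambda$, the conditional probability is 1 on the triples $(x,\phi(x),0)$ and $(x,\psi(x),1)$. For $x=\lambda$ it is $1/2$ on these two triples, and it is 0 everywhere else. A weighted automaton computes this.

Suppose $x$ is a solution of length $m$. Then $Pr(0\,|\,x^n,\phi(x)^n)=2^{mn}/(2^{mn}+1)$. As $n$ ranges over the powers of 2, these denominators are pairwise coprime, so no weighted automaton exists. ■

## 7 Conclusion

The results of this article are these:

1. The conditional probabilities of a PFST are computed by one weighted transducer exactly when they lie in a finitely generated ring. For fractions, this means that their denominators involve finitely many primes.
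2. If no such transducer exists, there is already none on some family of inputs $uv^nw$.
3. Existence is decidable, and the transducer can be built.
4. Negative weights may be needed, and decidability is lost when one conditions on two tapes.

The same results apply in two neighbouring settings:

- A finite-state source followed by a finite-state channel defines a joint transducer. Exchanging the tapes, we can decide whether the reverse channel given by Bayes' rule is finite-state.
- Theorem 1 does not require $f$ to sum to one. It therefore tells when the normalizing sum of a globally normalized finite-state model, such as a linear-chain conditional random field, can be absorbed into the weights of a machine.

Algorithm 1 is a search, and we give no bound on its running time or on the size of its output. Nor do we characterize the instances that admit non-negative weights. A natural next step is to bound the strings $u,v,w$ and the size $k$ that witness a negative instance.
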